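\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}

\title[Exceptional tolerances for polynomial MPECs]{The number of exceptional
tolerances in semidefinite programming relaxations of polynomial mathematical
programs with equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jiao, Lee and Ph\d{a}m solve a polynomial mathematical program with equilibrium
constraints by relaxing the constraints with a tolerance $\epsilon$ and replacing
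the lower-level value function with polynomial minorants computed by semidefinite
programming. Their method converges to the value of the relaxed problem for all
but finitely many $\epsilon$. Under their assumptions, we determine how large the
exceptional set can be. Fix the number $n$ of upper-level variables, the number
$m$ of lower-level variables and the number of constraints. For data of degree
$d$ there are $O(d^{(n+m)(m+1)})$ exceptional tolerances. The bound becomes
$O(d^{n+m+nm})$ for box-constrained bilevel programs and $O(d^{n+2m})$ for a
convex lower level. Box-constrained examples attain all three orders. In the first
two cases the examples defeat every choice of polynomial minorants. In the third
they defeat certain nearly optimal choices that the method allows.
\end{abstract}

\maketitle

\section{Introduction}

In a mathematical program with equilibrium constraints (MPEC), some of the
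variables must solve a lower-level problem parametrized by the others. Bilevel
programs and programs constrained by a variational inequality are the standard
examples \cite{LPR}. We consider the polynomial model of Jiao, Lee and Ph\d{a}m
\cite{JLP},
\begin{equation}\tag{MPEC}
\min\ f(z)\quad\text{s.t.}\quad z=(x,y)\in A\cap B,\qquad
\varphi(z,v)\ge0\ \ \forall v\in B(x).
\end{equation}
Here $x\in\R^n$ and $y,v\in\R^m$ with $n,m\ge1$,
\[
A=\{g_1\ge0,\dots,g_r\ge0\},\qquad B=\{h_1\ge0,\dots,h_s\ge0\},
\]
and $B(x)=\{y:(x,y)\in B\}$. The functions $f,g_i,h_j,\varphi$ are polynomials of
degree at most $d$. We put $N:=n+m$ and scale the variables so that $B$ lies in
$\Omega:=[-1,1]^N$.

Let $J(z):=\min_{v\in B(x)}\varphi(z,v)$. Given a tolerance $\epsilon>0$, the
method of \cite{JLP} aims at the value
\begin{equation}\tag{P$_\epsilon$}
\val({\rm P}_\epsilon):=\inf\{f(z): z\in\Omega,\ g_i(z)\ge-\epsilon,\
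h_j(z)\ge-\epsilon\ \forall i,j,\ J(z)\ge-\epsilon\}.
\end{equation}
It replaces $J$ with the polynomials $J_k\le J$ produced by Lasserre's
joint+marginal hierarchy of semidefinite programs \cite{Las}. By
\cite[Lemma~3.5]{JLP}, the values obtained converge to $\val({\rm P}_\epsilon)$
unless $\epsilon$ lies in a finite set. An exception of the same kind appears in
the earlier scheme of Jeyakumar, Lasserre, Li and Ph\d{a}m for bilevel programs
\cite[Section~4]{JLLP}. Finiteness is deduced from the semi-algebraicity of
$\epsilon\mapsto\val({\rm P}_\epsilon)$. This argument does not tell whether the
method really fails at some tolerances, or at how many.

We answer both questions for three classes of problems, each with its own
exponent $e$.
\begin{center}
\begin{tabular}{cll}
(a) & all problems (MPEC) & $e=N+Nm$\\
(b) & box-constrained bilevel programs & $e=N+nm$\\
(c) & problems with a convex lower level & $e=N+m$
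\end{tabular}
\end{center}
Under the assumptions of \cite{JLP}, recalled in Section~\ref{s3}, we prove the
following statements.
\begin{itemize}
\item[(i)] There are at most $Cd^{e}$ exceptional tolerances, where $C$ depends
only on $n,m,r,s$. The same bound holds for the number of points at which
$\epsilon\mapsto\val({\rm P}_\epsilon)$ is not left continuous.
\item[(ii)] For all large $d$, each class contains a problem with at least
$cd^{e}$ exceptional tolerances, where $c=c(n,m)>0$. It has a linear objective,
only box constraints besides the equilibrium constraint, and a Lipschitz
function $J$.
\item[(iii)] In classes (a) and (b), the method fails at these tolerances
whichever polynomial minorants of $J$ are used. In class (c), it fails for
suitable nearly optimal solutions of the semidefinite programs.
\end{itemize}
As a by-product, the largest number of strict local minimizers of a polynomial
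minimax problem on $[-1,1]^N\times[-1,1]^m$ has order $d^{N(m+1)}$ for fixed $N$
and $m$.

To our knowledge, the exceptional set has not been estimated before. Effective
quantifier elimination \cite[Chapter~14]{BPR} gives $d^{O(Nm)}$, with an
unspecified constant in the exponent. First-order conditions suggest the exponent
$N+(N+1)m$, because a local maximizer of $J$ may have $N+1$ active points $v$.
Statement (i) saves a factor $d^m$ over this count. Other quantitative results for
such problems concern error bounds \cite{BM,LMNP}, the degree of Putinar
certificates \cite{Blo,ZG}, and computational hardness \cite{BLPV}. By (iii),
stronger positivity certificates cannot remove the exceptional set.

The closest earlier result is due to Gabrielov, Vorobjov and Zell \cite{GVZ}.
Their bound on the Betti numbers of a projection implies that $\{J>t\}$ has
$O(d^{N+Nm})$ components for each single $t$. This does not bound the number of
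levels at which a new component appears, since components can merge in between. We
apply their fibered join construction to all levels simultaneously and count bars
in persistent homology. Subadditivity of bar counts, combined with Morse theory
and B\'ezout's theorem, was used for a different purpose in \cite{BPPPSS}. The
smoothing of a system of inequalities by a product goes back to Milnor \cite{Mil}.
Our examples adapt the grid arrangement familiar from lower envelopes \cite{SA}.

Section~\ref{s2} collects the tools. Section~\ref{s3} contains the upper bounds,
the constructions and the main theorem. Section~\ref{s4} concludes.

\section{Preliminaries}\label{s2}

We write $\cl$, $\Int$ and $\partial$ for closure, interior and boundary. Homology
has coefficients in the field $\mathbb F_2$, and manifolds have no boundary.
Compact semi-algebraic pairs can be triangulated \cite[Chapter~9]{BCR}, so the
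usual homology theories agree on them and are finite-dimensional. Throughout,
$d\ge2$.

\begin{proposition}\label{facts}
The following standard statements hold.
\begin{itemize}
\item[(i)] {\rm(\cite[Chapter~9]{BCR})} If $\rho\colon\R^\nu\to[0,\infty)$ is
continuous and semi-algebraic with compact sublevel sets, then the inclusion
$\{\rho=0\}\subset\{\rho\le\eta\}$ is a homotopy equivalence for all small
$\eta>0$.
\item[(ii)] {\rm(Vietoris--Begle, \cite[Section~6.9]{Spa})} Let $Y\to U$ be a
continuous semi-algebraic surjection of compact semi-algebraic sets. If the
reduced homology of every fiber vanishes in degrees less than $p$, then
$H_p(Y)\to H_p(U)$ is onto.
\item[(iii)] {\rm(Lefschetz duality, \cite[Section~6.2]{Spa})} Let $U\subset Z$ be
compact semi-algebraic sets such that $Z\setminus U$ is a manifold of dimension
$\ell$. Then $H_\ell(Z,U)$ is isomorphic to the space of locally constant
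functions $Z\setminus U\to\mathbb F_2$. Enlarging $U$ corresponds to restricting
functions.
\item[(iv)] {\rm(Morse inequalities, \cite[Section~5]{Morse})} Let $\Psi$ be a
Morse function with compact sublevel sets on a manifold, and let $t<t'$ be regular
values. Then $\dim H_p(\{\Psi\le t'\},\{\Psi\le t\})$ is at most the number of
critical points with values in $(t,t')$.
\item[(v)] {\rm(Bihomogeneous B\'ezout theorem, \cite{MS})} A system of $\nu+1$
polynomial equations in $(w,u)\in\mathbb C^\nu\times\mathbb C$, of degree at most
$\Delta$ in $w$ and at most $\kappa$ in $u$, has at most $(\nu+1)\kappa\Delta^\nu$
solutions with nonsingular Jacobian.
\end{itemize}
\end{proposition}

\begin{definition}
A \emph{module} is a sequence $V=(V_1\to\dots\to V_L)$ of finite-dimensional
$\mathbb F_2$-vector spaces and linear maps. A morphism is a family of linear maps
commuting with the arrows. With $V_0:=0$, put
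\[
\gamma(V):=\sum_{i=1}^L\dim\operatorname{coker}(V_{i-1}\to V_i).
\]
For nested spaces $X_1\subset\dots\subset X_L$, we denote by $H_p(X_\bullet)$ the
module of their homology groups.
\end{definition}

In the language of persistent homology, $\gamma(V)$ is the number of bars of $V$.
The next lemma is an elementary case of the subadditivity in \cite{BPPPSS}.

\begin{lemma}\label{sub}
The number $\gamma$ does not increase on passing to a submodule or a quotient. If
$V'\to V\to V''$ is exact, then $\gamma(V)\le\gamma(V')+\gamma(V'')$.
\end{lemma}

\begin{proof}
Cokernels are right exact. This gives the claim for quotients, and subadditivity
for short exact sequences. With $V_{L+1}:=0$, the rank--nullity formula gives
$\gamma(V)=\sum_{i=1}^L\dim\ker(V_i\to V_{i+1})$, which proves the claim for
submodules. In the last statement, $V$ is an extension of a submodule of $V''$ by
a quotient of $V'$.
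\end{proof}

\section{The main result}\label{s3}

As in \cite{JLP}, we assume that (MPEC) is feasible and satisfies the following
conditions.
\begin{itemize}
\item[(H1)] $B\subset\Omega$, and $B(x)\ne\emptyset$ for all $x\in[-1,1]^n$.
\item[(H2)] For some $R_0>0$ and some sums of squares $\sigma_j$, we have
$R_0-\|z\|^2=\sigma_0+\sum_j\sigma_jh_j$.
\end{itemize}
Then $J$ is semi-algebraic and lower semicontinuous on $\Omega$
\cite[Lemma~3.1]{JLP}. We do not assume that it is continuous.

A problem is \emph{box-constrained} if $r=0$ and the $h_j$ are the polynomials
$1-z_j^2$, $1\le j\le N$. In that case (H1) and (H2) hold and $J$ is Lipschitz.
Class (a) consists of all problems satisfying our assumptions. Class (b) consists
of the box-constrained problems with
\[
\varphi(x,y,v)=G(x,v)-G(x,y),\qquad \deg G\le d.
\]
Class (c) consists of the problems in which $B(x)$ is convex and
$\varphi(z,\cdot)$ is convex on $B(x)$ for all $z\in\Omega$. It includes
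variational inequalities over convex sets.

Let $\mu$ be the uniform probability measure on $\Omega$. The semidefinite program
of order $k$ in \cite{JLP} maximizes $\int p\,d\mu$ over the polynomials $p(z)$ of
degree at most $2k$ such that
\begin{equation}\label{sdp}
\varphi(z,v)-p(z)=\sigma_0+\sum_{j=1}^s\sigma_jh_j(x,v)
+\sum_{i=1}^m\tau_i\,(1-y_i^2).
\end{equation}
Here the $\sigma_j$ and $\tau_i$ are sums of squares in $(z,v)$, and each summand
has degree at most $2k$. Following \cite[Algorithm~3.1]{JLP}, a \emph{run} is a
sequence $(J_k)_{k\ge k_0}$ in which $J_k$ is feasible for this program and within
$1/k$ of its optimal value. Runs exist, and every run satisfies
\begin{equation}\label{L1}
J_k\le J\ \text{ on }\Omega,\qquad \int(J-J_k)\,d\mu\to0;
\end{equation}
see \cite{Las} and \cite[Lemma~3.4]{JLP}.

For a polynomial $p\le J$ on $\Omega$, let $\val_\epsilon(p)$ be the value of
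(P$_\epsilon$) with $p$ in place of $J$, where $\inf\emptyset=+\infty$. The method
keeps the best value found so far, so its limit is
\[
v_\epsilon:=\inf_k\val_\epsilon(J_k)\ \ge\ \val({\rm P}_\epsilon).
\]

\begin{definition}
A tolerance $\epsilon>0$ is \emph{exceptional} if
$v_\epsilon>\val({\rm P}_\epsilon)$ for some run. It is \emph{strongly
exceptional} if $\inf_p\val_\epsilon(p)>\val({\rm P}_\epsilon)$, where $p$ ranges
over all polynomials with $p\le J$ on $\Omega$. We denote these two sets of
tolerances by $\mathcal E$ and $\mathcal E_*$. We denote by $\mathcal D$ the set
of $\epsilon>0$ at which $\val({\rm P}_\epsilon)$ is not left continuous.
\end{definition}

Put $R:=\min\{g_1,\dots,g_r,h_1,\dots,h_s,J\}$ on $\Omega$. Then
\begin{equation}\label{left}
\val({\rm P}_\epsilon)=\inf_{\{R\ge-\epsilon\}}f,\qquad
\lim_{\epsilon'\uparrow\epsilon}\val({\rm P}_{\epsilon'})=\inf_{\{R>-\epsilon\}}f .
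\end{equation}
The next statement is contained in \cite[Lemma~3.5]{JLP}. We include its short
proof.

\begin{lemma}\label{incl}
Every run satisfies $v_\epsilon\le\inf_{\{R>-\epsilon\}}f$. Hence
$\mathcal E_*\subset\mathcal E\subset\mathcal D$.
\end{lemma}

\begin{proof}
Let $R(z)>-\epsilon$ and let $\eta>0$ be small. By lower semicontinuity,
$R>-\epsilon+\eta$ and $f<f(z)+\eta$ on a relative neighborhood of $z$ in
$\Omega$. This neighborhood has positive measure. By \eqref{L1}, for large $k$ it
contains a point at which $J_k\ge-\epsilon$. Thus $v_\epsilon\le f(z)+\eta$. The
inclusions follow from \eqref{L1} and \eqref{left}.
\end{proof}

\subsection{Counting the caps of a value function}

In this subsection $N$ and $m$ are arbitrary positive integers.

\begin{definition}
A \emph{cap} of a function $F\colon\Omega\to\R$ at level $t$ is a nonempty subset
of $\{z\in\Omega:F(z)>t\}$ that is both open and closed in that set.
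\end{definition}

We shall bound the size of a family of pairwise disjoint caps, whose levels may
differ. The first step treats sets defined without a quantifier.

\begin{lemma}\label{morse}
Let $q_1,\dots,q_\sigma$ and $\psi_1,\dots,\psi_\kappa$, with $\kappa\ge1$, be
polynomials of degree at most $d$ on $\R^\nu$. Put
\[
S:=\{w\in[-1,1]^\nu:q_j(w)\ge0\ \forall j\},\qquad \psi:=\max_i\psi_i .
\]
Given $t_1<\dots<t_L$, let $S_l:=\{w\in S:\psi(w)\le t_l\}$. Then
$\gamma(H_p(S_\bullet))\le Cd^\nu$ for all $p$, where $C$ depends only on
$\nu,\sigma,\kappa$.
\end{lemma}

\begin{proof}
Include the polynomials $1-w_i^2$ among the $q_j$, increasing $\sigma$ by $\nu$.
By Proposition~\ref{facts}(i), we can fix $\eta>0$ such that, for each $l$, the
inclusion of $S_l$ in
\[
S_l^\eta:=\{w\in\R^\nu: q_j(w)\ge-\eta\ \forall j,\ \psi(w)\le t_l+\eta\}
\]
is a homotopy equivalence.

Let $O$ be the bounded open set where all $q_j>-\eta$. For $w\in O$, the
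polynomial
\[
P_0(w,u):=\prod_{j=1}^\sigma(q_j(w)+\eta)
\prod_{i=1}^\kappa\Big(u-\psi_i(w)+\frac\eta2\Big)
-\eta^\sigma\Big(\frac\eta4\Big)^\kappa
\]
has exactly one root $u=\Psi_0(w)$ greater than $\psi(w)-\eta/2$, and
$\partial_uP_0>0$ at that root. So $\Psi_0$ is smooth on $O$. It tends to
$+\infty$ at $\partial O$, where the first product tends to zero. On $S$ the first
product is at least $\eta^\sigma$, which gives $\Psi_0\le\psi-\eta/4$ there.

By Sard's theorem, there is an affine function $\alpha$ with $|\alpha|\le\eta/4$
on $O$ such that $\Psi:=\Psi_0+\alpha$ is a Morse function with regular values
$t_1,\dots,t_L$. The compact sets $O_l:=\{\Psi\le t_l\}$ satisfy
\[
S_l\subset O_l\subset S_l^\eta .
\]
Hence $H_p(S_\bullet)\to H_p(O_\bullet)$ is injective. With $O_0:=\emptyset$, the
cokernel of $H_p(O_{l-1})\to H_p(O_l)$ embeds in $H_p(O_l,O_{l-1})$. By
Lemma~\ref{sub} and Proposition~\ref{facts}(iv), $\gamma(H_p(S_\bullet))$ is
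therefore at most the number of critical points of $\Psi$.

Put $P(w,u):=P_0(w,u-\alpha(w))$, so that $P(w,\Psi(w))=0$. If $w$ is a critical
point of $\Psi$, differentiating this identity gives, at $(w,\Psi(w))$,
\[
P=0,\qquad\nabla_wP=0,\qquad\nabla^2_wP=-(\partial_uP)\,\nabla^2\Psi .
\]
Thus $(w,\Psi(w))$ solves the system $P=0$, $\nabla_wP=0$ with nonsingular
Jacobian. These equations have degree at most $(\sigma+\kappa)d$ in $w$ and at
most $\kappa$ in $u$. By Proposition~\ref{facts}(v), $\Psi$ has at most
$(\nu+1)\kappa(\sigma+\kappa)^\nu d^\nu$ critical points.
\end{proof}

The second step is a version for modules of the inequality in \cite{GVZ}.

\begin{lemma}\label{join}
Let $X_1\subset\dots\subset X_L$ be compact semi-algebraic subsets of
$\R^N\times\R^\nu$, and let $U_l$ be the projection of $X_l$ to $\R^N$. Put
\[
W^j_l:=\{(z,w_0,\dots,w_j):(z,w_i)\in X_l\text{ for }0\le i\le j\}.
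\]
Then, for all $p\ge0$,
\[
\gamma(H_p(U_\bullet))\le\sum_{j=0}^p\binom{p+1}{j+1}\,
\gamma(H_{p-j}(W^j_\bullet)).
\]
\end{lemma}

\begin{proof}
Let $\Delta^p\subset\R^{p+1}$ be the standard simplex, and consider the compact
semi-algebraic sets
\[
Y_l:=\{(z,\lambda,\lambda_0w_0,\dots,\lambda_pw_p):
\lambda\in\Delta^p,\ (z,w_0,\dots,w_p)\in W^p_l\}.
\]
Each fiber of the projection $Y_l\to U_l$ is a join of $p+1$ nonempty compact
polyhedra, so its reduced homology vanishes in degrees less than $p$. By
Proposition~\ref{facts}(ii), $H_p(U_\bullet)$ is a quotient of $H_p(Y_\bullet)$.

Let $Y_l^j\subset Y_l$ consist of the points at which at most $j+1$ of the
$\lambda_i$ are nonzero. Thus $Y_l^{-1}=\emptyset$ and $Y_l^p=Y_l$. Each
$j$-dimensional face of $\Delta^p$ gives a map of pairs
\[
W_l^j\times(\Delta^j,\partial\Delta^j)\longrightarrow(Y_l^j,Y_l^{j-1}),
\]
and together these maps form a relative homeomorphism. So $H_p(Y_l^j,Y_l^{j-1})$
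is the direct sum of $\binom{p+1}{j+1}$ copies of $H_{p-j}(W_l^j)$. All these maps
commute with the inclusions in $l$. It remains to apply Lemma~\ref{sub} to the
exact sequences
\[
H_p(Y_\bullet^{j-1})\to H_p(Y_\bullet^{j})\to H_p(Y_\bullet^j,Y_\bullet^{j-1}),
\qquad j=0,\dots,p.\qedhere
\]
\end{proof}

Degree $p$ involves at most $p+1$ copies of the eliminated variables. On a
manifold of dimension $\ell$, caps are detected in degree $\ell-1$. This is why
$\ell$ copies of $v$ suffice below, although $\ell+1$ points $v$ may be active at
the top of a cap.

\begin{proposition}\label{caps}
Let $K$ be the subset of $\Omega\times[-1,1]^m$ defined by $s$ nonstrict
polynomial inequalities, and suppose that $K_z:=\{v:(z,v)\in K\}$ is nonempty for
all $z\in\Omega$. For polynomials $\psi,\psi_1,\dots,\psi_r$, put
\[
F(z):=\min\Big\{\psi_1(z),\dots,\psi_r(z),\ \min_{v\in K_z}\psi(z,v)\Big\}.
\]
Let $Z$ be the subset of $\Omega$ defined by at most $m$ polynomial equations, and
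suppose that $Z\cap\Int\Omega$ is a manifold of dimension $\ell\ge1$. Assume that
all these polynomials have degree at most $d$.

If $Q_1,\dots,Q_E$ are pairwise disjoint caps of $F$, each meeting
$Z\cap\Int\Omega$, then $E\le Cd^{N+\ell m}$. If in addition all the sets
$\{v\in K_z:\psi(z,v)\le t\}$ are convex, then $E\le Cd^{N+m}$. The constant $C$
depends only on $N,m,r,s$.
\end{proposition}

\begin{proof}
Let $t_1<\dots<t_L$ be the levels of the given caps, and put
\[
U_l:=\{z\in Z:F(z)\le t_l\}\cup(Z\cap\partial\Omega).
\]
The set $U_l$ is compact and semi-algebraic, being the projection of the union
$X_l\subset\R^N\times\R^{m+1}$ of the disjoint sets
\begin{align*}
&\{(z,v,0):z\in Z,\ v\in K_z,\ \psi(z,v)\le t_l\},\\
&\{(z,0,i):z\in Z,\ \psi_i(z)\le t_l\},\qquad 1\le i\le r,\\
&\{(z,0,-1):z\in Z,\ \textstyle\prod_i(1-z_i^2)\le0\}.
\end{align*}

By Proposition~\ref{facts}(iii), $V_l:=H_\ell(Z,U_l)$ is the space of locally
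constant functions on $Z\setminus U_l$. Let $V_l'\subset V_l$ be spanned by the
restrictions of the indicator functions of those $Q_j$ whose level is at most
$t_l$. Then $V'$ is a submodule of $V$. These indicator functions have disjoint
supports, and those of level exactly $t_l$ are nonzero on $Z\setminus U_l$. Hence
the latter form a basis of $\operatorname{coker}(V'_{l-1}\to V'_l)$, and so
$\gamma(V')=E$. Lemma~\ref{sub} and the exact sequence
$H_\ell(Z)\to V_l\to H_{\ell-1}(U_l)$ now give
\begin{equation}\label{E}
E\le\dim H_\ell(Z)+\gamma(H_{\ell-1}(U_\bullet)).
\end{equation}

The first term is $O(d^N)$, by Lemma~\ref{morse} with a constant function. To the
second term we apply Lemma~\ref{join} with $p=\ell-1$. Let $j\le\ell-1$. Fixing
the last coordinate in each of the $j+1$ factors splits $W^j_\bullet$ into
$(r+2)^{j+1}$ disjoint families of compact sets. Suppose that, in one such family,
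exactly $a$ factors have last coordinate $0$. After deleting the constant
coordinates, this family has the form considered in Lemma~\ref{morse}, in the
variables
\[
(z,v^1,\dots,v^a)\in[-1,1]^{N+am},\qquad a\le\ell .
\]
If no condition involves $t_l$, we use a constant function smaller than $t_1$. The
number of polynomials is bounded in terms of $N,m,r,s$, and their degrees are at
most $\max\{d,2N\}$. So the family contributes $O(d^{N+am})$, and the first bound
follows from \eqref{E}.

Now suppose that the convexity assumption holds, and let $a\ge2$. Moving
$v^2,\dots,v^a$ linearly to $v^1$ shows that the map forgetting $v^2,\dots,v^a$ is
a homotopy equivalence. It commutes with the inclusions in $l$. Each family thus
contributes $O(d^{N+m})$.
\end{proof}

\subsection{Problems with many exceptional tolerances}

We start with a criterion for a tolerance to be exceptional.

\begin{lemma}\label{crit}
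Consider a box-constrained problem and a number $c$ such that
\[
\epsilon:=-\max\{J(z):z\in\Omega,\ f(z)\le c\}\in(0,\infty).
\]
Suppose that every maximizer $z$ lies in $\Int\Omega$ and satisfies $f(z)<c$. Then
$\epsilon\in\mathcal E$. Suppose further that, for every maximizer $z$, some
minimizer $v$ of $\varphi(z,\cdot)$ on $[-1,1]^m$ satisfies
$\nabla_z\varphi(z,v)\ne0$. Then $\epsilon\in\mathcal E_*$.
\end{lemma}

\begin{proof}
A maximizer is feasible for (P$_\epsilon$), so $\val({\rm P}_\epsilon)<c$. Let
$p\le J$ be a polynomial with $\val_\epsilon(p)<c$. Then there is $z\in\Omega$
with $f(z)<c$ and $p(z)\ge-\epsilon$. This point is a maximizer, and $p(z)=J(z)$.

The last equality is impossible if $p<J$ on $\Omega$. We obtain a run with $J_k<J$
by subtracting $1/(2k)$ from a solution that is within $1/(2k)$ of optimal, and
adding $1/(2k)$ to $\sigma_0$ in \eqref{sdp}. For this run $v_\epsilon\ge c$, so
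$\epsilon\in\mathcal E$.

Now make the further assumption. Near $z$ we have $p\le J\le-\epsilon=p(z)$, so
$\nabla p(z)=0$. The polynomial $\varphi(\cdot,v)-p$ is nonnegative on $\Omega$
and vanishes at the interior point $z$. Hence $\nabla_z\varphi(z,v)=\nabla p(z)=0$,
a contradiction. So $\val_\epsilon(p)\ge c$ for every polynomial $p\le J$.
\end{proof}

\begin{proposition}\label{constr}
Let $b\ge2$ be an integer. Each of the classes {\rm(a)}, {\rm(b)}, {\rm(c)}
contains a feasible box-constrained problem, with linear objective and data of
degree at most $3(N+1)b$, for which $|\mathcal E|\ge E-1$, where respectively
\[
E=(b^{m+1}-b)^N,\qquad E=(b^{m+1}-b)^n\,b^m,\qquad E=b^{n+2m}.
\]
In cases {\rm(a)} and {\rm(b)} we also have $|\mathcal E_*|\ge E-1$.
\end{proposition}

\begin{proof}
We build a value function with $E$ peaks of equal height. We then tilt it by a
small multiple of $f$, so that the lower peaks have the better objective values.

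\smallskip
\emph{Step 1: a grid of peaks.} Let $\ell:=N$ in case (a) and $\ell:=n$ in case
(b). Choose finite sets
\[
\Lambda_1^+\subset[\tfrac12,1),\qquad \Lambda_1^-\subset(-1,-\tfrac12],\qquad
\Lambda_2,\dots,\Lambda_m\subset(-1,1),
\]
the first with $\ell b$ points and the others with $b$ points each. Put
$\Lambda^\pm:=\Lambda_1^\pm\times\Lambda_2\times\dots\times\Lambda_m$. Label the
points of $\Lambda_j$, $j\ge2$, by the digits $0,\dots,b-1$. Label the points of
$\Lambda_1^+$ by the pairs consisting of an index $i\in\{1,\dots,\ell\}$ and a
digit.

By Lagrange interpolation, there are univariate polynomials $e_i$ and $\lambda_j$
of degree less than $\ell b$ with the following properties. On $\Lambda_1^+$,
$e_i$ is the indicator function of the points with index $i$, and $\lambda_1$
returns the digit. For $j\ge2$, $\lambda_j$ returns the digit on $\Lambda_j$.
There is also a polynomial $\chi$ of degree less than $(\ell+1)b$ that equals $1$
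on $\Lambda_1^+$ and $0$ on $\Lambda_1^-$. By adding squares of univariate
polynomials, we obtain nonnegative polynomials $\omega^+$ and $\omega$ on $\R^m$,
of degree at most $2(\ell+1)b$, with zero sets $\Lambda^+$ and
$\Lambda^+\cup\Lambda^-$ respectively.

Let $T_b$ be the Chebyshev polynomial of degree $b$. The polynomial
$u:=\frac12(b^m-1)(1+T_b)$ maps $[-1,1]$ onto $[0,b^m-1]$. The set
\[
\Theta:=\{t\in[-1,1]:u(t)\in\tfrac12+\mathbb Z\}
\]
has $b(b^m-1)$ points. They lie in $(-1,1)$, and $u'\ne0$ at each of them. Define
\[
\Phi(z,v):=\Big(\sum_{i=1}^\ell e_i(v_1)u(z_i)
-\sum_{j=1}^m b^{j-1}\lambda_j(v_j)\Big)^2 .
\]
As $v$ runs over $\Lambda^+$, $\Phi(\cdot,v)$ runs over the polynomials
$(u(z_i)-a)^2$ with $1\le i\le\ell$ and $a\in\{0,\dots,b^m-1\}$. Therefore, on
$\Omega$,
\[
D(z):=\min_{v\in\Lambda^+}\Phi(z,v)-\tfrac14
=\min_{i\le\ell}\operatorname{dist}(u(z_i),\mathbb Z)^2-\tfrac14\le0,
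\]
with equality exactly when $z_1,\dots,z_\ell\in\Theta$. In case (b), $\Phi$ and
$D$ depend on $z$ only through $x$. In case (c) we put instead
\[
D(z):=-\sum_{i=1}^nT_b(x_i)^2-\sum_{j=1}^mT_{b^2}(y_j)^2 .
\]

Let $S:=\Omega$ in cases (a) and (c), and $S:=[-1,1]^n\times\Lambda^-$ in case
(b). In each case $D$ has exactly $E$ zeros in $S$, all in $\Int\Omega$. Choose a
linear function $f$ that is injective on these zeros. In case (b), require also
that $|f-y_1|<\frac12$ on $\Omega$. Then $f<0$ on $S$, and $f>0$ when
$y\in\Lambda^+$. Number the zeros $z^1,\dots,z^E$ and choose numbers $c_j$ so that
\[
c_0<f(z^1)<c_1<f(z^2)<\dots<f(z^E)<c_E,
\]
with $c_E=0$ in case (b).

\smallskip
\emph{Step 2: the problems.} For parameters $0\le\delta\le\frac13$ and $M>0$,
define $\varphi$ in the three cases by
\begin{align*}
\text{(a)}\quad\varphi&:=\Phi(z,v)-\tfrac14+\delta f(z)+M\omega^+(v),\\
\text{(b)}\quad\varphi&:=G(x,v)-G(x,y),\quad\text{where}\\
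G(x,v)&:=\chi(v_1)\Phi(x,v)+(1-\chi(v_1))(1-\delta f(x,v))+M\omega(v),\\
\text{(c)}\quad\varphi&:=M\sum_{j=1}^m(v_j-T_b(y_j))^2-\sum_{i=1}^nT_b(x_i)^2
-\sum_{j=1}^mT_b(v_j)^2+\delta f(z).
\end{align*}
All degrees are at most $3(N+1)b$. In case (c), $\varphi(z,\cdot)$ is convex on
$[-1,1]^m$ for large $M$.

Fix $\delta$ and let $M\to\infty$. At a minimizer $v$ of $\varphi(z,\cdot)$, the
nonnegative penalty $\omega^+(v)$, $\omega(v)$ or $\sum_j(v_j-T_b(y_j))^2$ is
$O(1/M)$, uniformly in $z$. In cases (a) and (c) it follows that
$J\to D+\delta f$ uniformly on $\Omega$; for (c) we use $T_b\circ T_b=T_{b^2}$. In
case (b) we have $G(x,\cdot)\ge\frac12$ on $\Lambda^-$, whereas its minimum on
$\Lambda^+$ is $D+\frac14\le\frac14$. So $\min_vG(x,v)\to D+\frac14$ uniformly. In
both cases (a) and (b), the minimizers $v$ approach $\Lambda^+$ uniformly in $z$.

Put $\kappa:=\frac34$ in case (b) and $\kappa:=0$ otherwise. For every compact set
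$\Gamma\subset\Omega\cap\{f\le c_E\}$ we have
\begin{equation}\label{pen}
\lim_{M\to\infty}\max_\Gamma J=\max_{\Gamma\cap S}(D+\delta f)-\kappa,
\end{equation}
where $\max\emptyset=-\infty$. In cases (a) and (c) this follows from uniform
convergence. In case (b), the term $-M\omega(y)$ in $J$ confines the maximum, in
the limit, to the points with $y\in\Lambda^+\cup\Lambda^-$. The set $\Gamma$ has
no point with $y\in\Lambda^+$, and $G(x,y)=1-\delta f(x,y)$ for $y\in\Lambda^-$.
This proves \eqref{pen}.

\smallskip
\emph{Step 3: choice of the parameters.} Take open balls $O_j$ centered at $z^j$
with
\[
\cl O_j\subset\Int\Omega\cap\{c_{j-1}<f<c_j\}.
\]
In cases (a) and (b), the gradient of $\varphi$ with respect to
$z_1,\dots,z_\ell$ does not depend on $M$. For $\delta=0$, $z=z^j$ and
$v\in\Lambda^+$, one of its components equals $2(u(z_i)-a)u'(z_i)$ for an integer
$a$, and this is nonzero. After shrinking the balls, we therefore find a compact
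neighborhood $\Lambda'$ of $\Lambda^+$ such that, for all small $\delta$ and all
$M$,
\begin{equation}\label{grad}
\nabla_z\varphi\ne0\quad\text{on }\cl O_j\times\Lambda',\qquad j=1,\dots,E.
\end{equation}

In all three cases $D<0$ on the compact set $S\setminus\bigcup_jO_j$. Fix
$\delta>0$ so small that $D+\delta f<\delta f(z^1)$ on this set, and that
\eqref{grad} holds in cases (a) and (b). Let
\[
\Gamma_j:=\{z\in\Omega:f(z)\le c_j\}\setminus O_j .
\]
A point of $\Gamma_j\cap S$ lies either in none of the balls, or in some $O_i$
with $i<j$. In the latter case $f<c_i<f(z^j)$ at that point. Thus
$D+\delta f<\delta f(z^j)$ on the compact set $\Gamma_j\cap S$. Applying
\eqref{pen} to $\Gamma_j$ and to $\{z^j\}$, we can fix $M$ so large that
\begin{equation}\label{sep}
\max_{\Gamma_j}J<J(z^j),\qquad j=1,\dots,E.
\end{equation}
We also take $M$ so large that all minimizers $v$ lie in $\Lambda'$ in cases (a)
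and (b), and that $\varphi(z,\cdot)$ is convex on $[-1,1]^m$ in case (c).

\smallskip
\emph{Step 4: conclusion.} Let $\theta_j$ be the maximum of $J$ on
$\Omega\cap\{f\le c_j\}$. By \eqref{sep}, it is attained only in $O_j$, and
$\theta_1<\dots<\theta_E$. In case (b), the problem is feasible and $J\le0$, so
$\theta_{E-1}<0$. In cases (a) and (c), we subtract from $\varphi$ a constant
strictly between $\theta_{E-1}$ and $\theta_E$. After this shift
$\theta_{E-1}<0<\theta_E$, and in particular the problem is feasible.

By Lemma~\ref{crit} with $c=c_j$, the distinct positive numbers
$-\theta_1,\dots,-\theta_{E-1}$ belong to $\mathcal E$. In cases (a) and (b),
\eqref{grad} shows that they belong to $\mathcal E_*$.
\end{proof}

\subsection{The number of exceptional tolerances}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $n,m\ge1$ and $N=n+m$. Put $e=N+Nm$ for class {\rm(a)}, $e=N+nm$ for class
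{\rm(b)}, and $e=N+m$ for class {\rm(c)}.
\begin{itemize}
\item[(i)] Every feasible problem in the class that satisfies {\rm(H1)} and
{\rm(H2)} and has data of degree at most $d$ obeys
\[
|\mathcal E_*|\le|\mathcal E|\le|\mathcal D|\le C(n,m,r,s)\,d^{e}.
\]
\item[(ii)] There is $c(n,m)>0$ such that, for every $d\ge6(N+1)$, the class
contains a feasible box-constrained problem with linear objective, data of degree
at most $d$, and
\[
|\mathcal E|\ge c(n,m)\,d^{e}.
\]
In classes {\rm(a)} and {\rm(b)}, the same problem satisfies
$|\mathcal E_*|\ge c(n,m)\,d^{e}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is Proposition~\ref{constr} with $b=\lfloor d/(3N+3)\rfloor$. For part
(i), by Lemma~\ref{incl} it suffices to bound the number $E$ of any distinct
points $\epsilon_1,\dots,\epsilon_E$ of $\mathcal D$.

We first turn these points into disjoint caps. For each $j$, choose $c_j$ strictly
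between the two quantities in \eqref{left} at $\epsilon=\epsilon_j$. Then
\begin{equation}\label{jump}
R\le-\epsilon_j\quad\text{on }\Omega\cap\{f\le c_j\},
\end{equation}
and equality holds at some point at which $f<c_j$. For $\delta>0$ put
\[
F:=R-\delta f,\qquad t_j:=-\epsilon_j-\delta c_j,\qquad
Q_j:=\{z\in\Omega:f(z)<c_j,\ F(z)>t_j\}.
\]
The set $Q_j$ contains the point just mentioned. By \eqref{jump}, we have
$F\le t_j$ wherever $f=c_j$. So $Q_j$ is a cap of $F$ at level $t_j$. On $Q_j$,
\[
-\epsilon_j-\delta\Big(c_j-\min_\Omega f\Big)<R\le-\epsilon_j .
\]
We can thus fix $\delta$ so small that the $Q_j$ are pairwise disjoint. Since $F$
is lower semicontinuous, each $Q_j$ is relatively open in $\Omega$, and hence it
meets $\Int\Omega$.

The function $F$ has the form required in Proposition~\ref{caps}. We take
$K_z=B(x)$ and $\psi=\varphi-\delta f$, and the $\psi_i$ are the $r+s$ polynomials
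$g_i-\delta f$ and $h_j-\delta f$. With $Z=\Omega$ and $\ell=N$, the proposition
gives the bounds for classes (a) and (c).

For class (b), we find a manifold of dimension $n$ that meets all the caps. Here
$J\le0\le h_j$ on $\Omega$, so $R=J$ and
\[
F(x,y)=\min_{v\in[-1,1]^m}G(x,v)-G_\delta(x,y),\qquad G_\delta:=G+\delta f .
\]
Pick $(x^j,y^j)\in Q_j\cap\Int\Omega$, and put
\[
Y_j:=\{y:(x^j,y)\in Q_j\},\qquad \theta:=\min_j\big(F(x^j,y^j)-t_j\big)>0 .
\]
Since $Q_j$ is closed in $\{F>t_j\}$, we have $F(x^j,y)\le t_j$ for
$y\in\cl Y_j\setminus Y_j$. Consequently,
\begin{equation}\label{rim}
G_\delta(x^j,y)\ge G_\delta(x^j,y^j)+\theta
\qquad\text{for }y\in\cl Y_j\setminus Y_j .
\end{equation}
Let $\beta(y):=-\sum_i\log(1-y_i^2)\in[0,+\infty]$, and fix $\eta>0$ with
$\eta\beta(y^j)<\theta/2$ for all $j$. By Sard's theorem, the map
\[
\nabla_y(G_\delta+\eta\beta)\colon\Int\Omega\to\R^m
\]
has a regular value $a$ with $\|a\|_1<\theta/4$. Define
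\[
Z:=\{z\in\Omega:(1-y_i^2)(\partial_{y_i}G_\delta(z)-a_i)+2\eta y_i=0,\
i=1,\dots,m\}.
\]
These equations have degree at most $d+1$. The set $Z\cap\Int\Omega$ is the
preimage of $a$, so it is a manifold of dimension $n$.

The function $G_\delta(x^j,\cdot)+\eta\beta-\langle a,\cdot\rangle$ attains its
minimum on $\cl Y_j$. By \eqref{rim} and the choice of $\eta$ and $a$, its value
at $y^j$ is smaller than its value at any point of $\cl Y_j\setminus Y_j$. It is
infinite on the boundary of $[-1,1]^m$. So a minimizer lies in the open set
$Y_j\cap(-1,1)^m$, and the gradient vanishes there. This shows that $Q_j$ meets
$Z\cap\Int\Omega$. Proposition~\ref{caps} with $\ell=n$ gives
$E\le C(d+1)^{N+nm}$, which completes the proof.
\end{proof}

\begin{corollary}\label{minimax}
Fix any positive integers $N$ and $m$. Among all polynomials $\phi$ of degree at
most $d$, the largest number of strict local minimizers of
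\[
z\mapsto\max_{v\in[-1,1]^m}\phi(z,v)\qquad\text{on }[-1,1]^N
\]
is of exact order $d^{N(m+1)}$ as $d\to\infty$.
\end{corollary}

\begin{proof}
These points are the strict local maximizers of the continuous function
$F:=\min_v(-\phi)$. Given finitely many of them, choose small disjoint closed
balls around them. For each ball, choose a level $t$ that is smaller than the
value of $F$ at the center, and at least as large as its values on the part of the
bounding sphere in $\Omega$. The part of $\{F>t\}$ inside the ball is then a cap.
Proposition~\ref{caps} with $Z=\Omega$ gives the upper bound.

Case (a) of Proposition~\ref{constr} does not use the splitting $z=(x,y)$, so it
applies to any $N$ and $m$. By \eqref{sep}, the maximum of $J$ on $\cl O_j$ is
attained only in $O_j$. The same holds for $J+\langle a,\cdot\rangle$ when $a$ is
small. For almost every $a$ the maximizer is unique, because the convex function
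$a\mapsto\max_{\cl O_j}(J+\langle a,\cdot\rangle)$ is differentiable almost
everywhere. For a suitable $a$, the polynomial $\phi:=-\varphi-\langle a,z\rangle$
therefore gives at least $(b^{m+1}-b)^N$ strict local minimizers.
\end{proof}

The mechanism of Lemma~\ref{crit} is already visible with quadratic data.

\begin{example}
Consider the box-constrained problem with $n=m=1$, $f=x^2$ and
$\varphi=xv+2x^2-1$. Then $J=2x^2-|x|-1$, and the problem is feasible at $x=\pm1$.
For $\epsilon=1$, the constraint $J\ge-1$ means that $x=0$ or $|x|\ge\frac12$. So
$\val({\rm P}_1)=0$.

A polynomial $p\le J$ with $p(0,y)=-1$ would satisfy $p(x,y)-p(0,y)\le2x^2-|x|$,
which contradicts differentiability at $x=0$. Hence $\val_1(p)\ge\frac14$ for
every polynomial minorant $p$. By Lemma~\ref{incl}, every run converges to
$\frac14$ rather than to $0$.
\end{example}

\begin{remark}
The scheme of \cite{JLLP} replaces $\min_vG(x,v)$ with a polynomial minorant in
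$x$ alone. Subtracting $G(x,y)$ gives a polynomial minorant of $J$. So that scheme
also fails at all the tolerances constructed for class (b).
\end{remark}

\begin{remark}
At any finite order, the failure extends to intervals of tolerances. In the second
part of Lemma~\ref{crit}, the proof shows that every polynomial $p\le J$ satisfies
$p<-\epsilon$ on the compact set $\Omega\cap\{f\le c\}$. Hence, for every run and
every $k$, there is $\eta>0$ such that
$\min_{i\le k}\val_{\epsilon'}(J_i)\ge c>\val({\rm P}_{\epsilon'})$ for all
$\epsilon'\in[\epsilon,\epsilon+\eta)$.
\end{remark}

\section{Conclusions}\label{s4}

The finite exceptional set in the convergence result of \cite{JLP} cannot be
removed, even for box-constrained problems with a Lipschitz value function. With
the numbers of variables and constraints fixed, its size is $O(d^{(n+m)(m+1)})$ in
general, $O(d^{n+m+nm})$ for box-constrained bilevel programs, and $O(d^{n+2m})$
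for a convex lower level. Each of these orders is attained.

Some questions remain open. We have not determined how the constants depend on
$n,m,r,s$. For bilevel programs with constraints other than a box,
Theorem~\ref{main} only places the exponent between $N+nm$ and $N+Nm$. Finally,
the lower bound in the convex case uses the freedom to solve the semidefinite
programs approximately, and its function $\varphi$ is not affine in $v$. The exact
order for variational inequalities over convex sets is therefore not settled here.

\begin{thebibliography}{99}

\bibitem{BM} S. Basu and A. Mohammad-Nezhad, Improved effective {\L}ojasiewicz
inequality and applications, arXiv:2211.10034.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real
Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{Blo} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar,
V. Magron, L. Slot, L. F. Vargas and J. Vera, Optimal degree bounds for
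sum-of-squares representations, arXiv:2610.24638.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry},
Springer, 1998.

\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and
computational hardness of bilevel programming, arXiv:2407.12372.

\bibitem{BPPPSS} L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich,
E. Shelukhin and V. Stojisavljevi\'c, Coarse nodal count and topological
persistence, arXiv:2206.06347.

\bibitem{GVZ} A. Gabrielov, N. Vorobjov and T. Zell, Betti numbers of
semialgebraic and sub-Pfaffian sets, \emph{J. London Math. Soc.} 69 (2004),
27--43.

\bibitem{JLLP} V. Jeyakumar, J. B. Lasserre, G. Li and T. S. Ph\d{a}m, Convergent
semidefinite programming relaxations for global bilevel polynomial optimization
problems, \emph{SIAM J. Optim.} 26 (2016), 753--780.

\bibitem{JLP} L. Jiao, J. H. Lee and T. S. Ph\d{a}m, Polynomial mathematical
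programs with equilibrium constraints and semidefinite programming relaxations,
arXiv:1903.09534.

\bibitem{Las} J. B. Lasserre, A ``joint+marginal'' approach to parametric
polynomial optimization, \emph{SIAM J. Optim.} 20 (2010), 1995--2022.

\bibitem{LMNP} G. Li, B. S. Mordukhovich, T. T. A. Nghia and T. S. Ph\d{a}m, Error
bounds for parametric polynomial systems with applications to higher-order
stability analysis and convergence rates, arXiv:1509.03742.

\bibitem{LPR} Z.-Q. Luo, J.-S. Pang and D. Ralph, \emph{Mathematical Programs with
Equilibrium Constraints}, Cambridge University Press, 1996.

\bibitem{Morse} J. Milnor, \emph{Morse Theory}, Princeton University Press, 1963.

\bibitem{Mil} J. Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer.
Math. Soc.} 15 (1964), 275--280.

\bibitem{MS} A. Morgan and A. Sommese, A homotopy for solving general polynomial
systems that respects $m$-homogeneous structures, \emph{Appl. Math. Comput.} 24
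(1987), 101--113.

\bibitem{SA} M. Sharir and P. K. Agarwal, \emph{Davenport--Schinzel Sequences and
Their Geometric Applications}, Cambridge University Press, 1995.

\bibitem{Spa} E. H. Spanier, \emph{Algebraic Topology}, McGraw-Hill, 1966.

\bibitem{ZG} Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in
terms of the positivity margin via analytic sums of squares, arXiv:2610.26976.

\end{thebibliography}
\end{document}
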